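\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{The Cost of Server--Client Collusion in One-Round Secure Embedding Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure embedding aggregation, each of $N$ clients holds embeddings of $k$ out of $M$ entities and obtains their averages through a server, while the ownership of the entities stays hidden. We study perfectly private protocols with one online round, when the server may collude with $T$ clients. Communication is measured in copies of a client's own embeddings. If $M/k\le N/2$ is an integer, the least possible upload and the least possible download both equal $\min\{T+1,M/k\}$. For long embeddings, we construct a protocol whose upload and download are both $T+2$, whatever $N$ and $M$ are. When $T+2\le M/k$, no protocol lowers the mean of the two by more than $1/2$, and no linear protocol lowers it by more than $2/(M/k-T+1)$.
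\end{abstract}

\section{Introduction}

In federated representation learning, clients train embeddings of entities, such as the nodes of a knowledge graph, and repeatedly average the embeddings of the entities that they have in common. A client's list of entities can be as sensitive as its embeddings. Tang, Zhu, Li and Sun~\cite{secea} formulated the problem of hiding both, from the server and also from other owners of the same entities. Their protocol SecEA tolerates $T<N/2$ colluding clients.

SecEA leaves room for improvement in three ways. It assumes that the server colludes with no client. It takes two round trips through the server for each aggregation, whereas averaging in the clear takes one. Finally, a client with $k$ of the $M$ entities secret shares a vector for all $M$ of them, and so uploads at least $2M/k$ times the size of its own embeddings.

This paper determines how far these three improvements can be combined with perfect privacy, when an offline setup is allowed. Each client that may collude with the server costs one more copy of the embeddings in each direction. Every one-round protocol needs $\min\{T+1,M/k\}$ copies in each direction, for integer $M/k\le N/2$, and either minimum is attainable for every embedding dimension. In particular, once $T\ge M/k-1$, it is optimal to transmit all $M$ entities. For smaller $T$ the two minima cannot be attained together, but $T+2$ copies in both directions suffice for long embeddings. This is asymptotically optimal among linear protocols. For nonlinear protocols an additive gap of $1/2$ remains.

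Specifically, the server in our protocol receives a masked averaging matrix. The masks are evaluations of polynomials of degree $T$, in the manner of Blom's key predistribution~\cite{blom,blundo}. Scalar polynomials have only $O(NT)$ coefficients, too few to mask about $N^2$ client pairs. We therefore use coefficients that are linear operators on a polynomial ring with one variable per pair, an idea adapted from asymptotic interference alignment~\cite{cj}. Partial derivatives then let us change the mask of one pair without changing anything else that the coalition sees. The lower bound shows that every honest upload and every honest download must reserve one copy for each colluder, since that colluder might be a co-owner.

The closest information-theoretic result is Sun's secure aggregation with an oblivious server~\cite{sun}, which uses the same communication pattern for a publicly known sum. There one copy in each direction is optimal, and server--client collusion costs nothing~\cite[Sec.~6]{sun}. The growth with $T$ found here is thus caused by entity privacy. Sparse aggregation with hidden indices is treated in~\cite{topk}, with two online phases and a common output. Non-interactive anonymous routers~\cite{niar,bko} hide a permutation from a router and colluding users after a trusted setup, under computational assumptions. We know of no earlier bound showing that the online communication of such tasks must grow with $T$ under perfect privacy.

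\noindent{\bf Notation.} We write $[n]=\{1,\ldots,n\}$ and $X_{\cA}=(X_n)_{n\in\cA}$. A \emph{link} is an ordered pair $(n,v)$ of distinct clients.

\section{Problem Formulation}

Let $\F$ be a finite field of characteristic $p>N$. Client $n\in[N]$ holds a set $\cE_n$ of $k$ entities and an embedding $\mb h_{n,e}\in\F^d$ for each $e\in\cE_n$. As in~\cite{secea}, the union $\bigcup_n\cE_n=[M]$ is public. Let $N_e$ be the number of owners of $e$. Client $n$ must obtain
\[
\bar{\mb h}_{n,e}=\frac1{N_e}\sum_{v:\,e\in\cE_v}\mb h_{v,e},\qquad e\in\cE_n .
\]
Put $\ell=kd$, and stack these vectors in increasing order of $e$ into $\mb h_n,\bar{\mb h}_n\in\F^\ell$. Then
\[
\bar{\mb h}_n=\sum_{v\in[N]}\mb A_{nv}\mb h_v,\qquad \mb A_{nv}\in\F^{k\times k}\otimes\mb I_d,
\]
where $\mb A_{nv}$ is determined by $\cE_n$, $\cE_v$ and $(N_e)_{e\in\cE_n}$.

An offline setup gives a key $Z_0$ to the server and a key $Z_n$ to client $n$. The keys take finitely many values and contain all the randomness of the protocol. Their joint distribution may depend on the entity sets, which are fixed during training, but not on the embeddings. We include $\cE_n$ in $Z_n$.\footnote{We treat the setup as trusted and do not charge for it. For $T<N/2$, the clients can run our setups themselves over private channels using~\cite{bgw}.}

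In a \emph{one-round} protocol, client $n$ uploads $X_n\in\F^{U\ell}$, a function of $(Z_n,\mb h_n)$. The server replies with $Y_n\in\F^{D\ell}$, a function of $(Z_0,X_{[N]})$. Client $n$ must then decode $\bar{\mb h}_n$ without error from $(Z_n,\mb h_n,Y_n)$. We call $U$ and $D$ the upload and download \emph{loads}. A protocol is \emph{linear} if the replies are affine in $X_{[N]}$ and each decoder is affine in $Y_n$, when their other arguments are fixed. Its encoders may be arbitrary.

\noindent{\bf Threat Model.} An honest-but-curious adversary with unlimited computing power controls the server \emph{together with} a set $\cT$ of at most $T$ clients, where $1\le T<N$. The other clients are called honest. The adversary's view is
\[
V=(Z_0,Z_{\cT},X_{[N]}).
\]
One leak is unavoidable in one round, by the residual-function attack of~\cite{hlp}. The adversary can add a nonzero $\boldsymbol\delta$ to $\mb h_{c,e}$ for $c\in\cT$, and recompute the upload, the reply and the output of $c$. The output changes by $\boldsymbol\delta/N_e$, which reveals $N_e$. We permit this leak and no other.

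\noindent{\bf Security Goals.} A protocol is \emph{$T$-private} if, for every $|\cT|\le T$, the distribution of $V$ depends on the inputs only through the \emph{coalition's data}
\[
\big(\cE_c,\ \mb h_c,\ \bar{\mb h}_c,\ (N_e)_{e\in\cE_c}\big)_{c\in\cT}.
\]
This condition expresses both entity privacy and embedding privacy. We seek the smallest loads of $T$-private one-round protocols.

\section{The Proposed Protocol}

We first describe a family of protocols and a linear-algebraic condition for their privacy. We then meet this condition with loads $T+2$.

\subsection{Masked Aggregation}\label{sec:template}

Fix integers $u,w$ and, for each link, public matrices $\mb P_{nv}\in\F^{\ell\times u\ell}$ and $\mb Q_{nv}\in\F^{w\ell\times\ell}$. For each client $n$, the setup draws matrices $\mb F_n\in\F^{u\ell\times\ell}$, $\mb G_n\in\F^{\ell\times w\ell}$ and pads $\mb z_n'\in\F^\ell$, $\mb z_n''\in\F^{u\ell}$, all independent and uniform. It computes
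\begin{align}
\mb S_{nv}&=\mb A_{nv}-\mb P_{nv}\mb F_v+\mb G_n\mb Q_{nv},\label{eq:token}\\
\mb s_n&=\sum_{v\ne n}\big((\mb S_{nv}-\mb G_n\mb Q_{nv})\mb z_v'+\mb P_{nv}\mb z_v''\big).\notag
\end{align}
The server's key consists of the $\mb S_{nv}$ for all links. Client $n$ receives $\mb F_n,\mb G_n,\mb z_n',\mb z_n'',\mb s_n$ and $\mb A_{nn}$.

Online, client $v$ uploads
\[
X_v'=\mb h_v+\mb z_v',\qquad X_v''=\mb F_v\mb h_v+\mb z_v'',
\]
and the server sends client $n$
\[
Y_n'=\sum_{v\ne n}(\mb S_{nv}X_v'+\mb P_{nv}X_v''),\quad
Y_n''=\sum_{v\ne n}\mb Q_{nv}X_v'.
\]
By \eqref{eq:token}, $Y_n'-\mb G_nY_n''-\mb s_n=\sum_{v\ne n}\mb A_{nv}\mb h_v$. Hence the client decodes
\begin{equation}\label{eq:decode}
\bar{\mb h}_n=\mb A_{nn}\mb h_n+Y_n'-\mb G_nY_n''-\mb s_n .
\end{equation}
This protocol is linear, with loads $(u+1,w+1)$.

\noindent{\bf Masking Condition.} For every $|\cT|\le T$ and all matrices $\Delta_{nv}\in\F^{k\times k}\otimes\mb I_d$ that vanish when $n,v\in\cT$, there are $\mb F_v^*,\mb G_n^*$ such that $\mb F_c^*=0$ and $\mb G_c^*=0$ for $c\in\cT$, and
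\begin{equation}\label{eq:mask}
\mb P_{nv}\mb F_v^*-\mb G_n^*\mb Q_{nv}=\Delta_{nv}\quad\text{on every link}.
\end{equation}
The proof of Theorem~\ref{thm:ach} shows that this condition implies $T$-privacy.

\subsection{Choice of the Public Matrices}\label{sec:ring}

Take one variable $\theta_{nv}$ for each link, and let
\[
R=\F[\theta_{nv}:n\ne v]\big/\big(\theta_{nv}^p-1:n\ne v\big).
\]
This commutative ring has dimension $d_0=p^{N(N-1)}$ over $\F$, and each $\theta_{nv}$ is invertible. Suppose that $d_0$ divides $d$. Identify $\F^d$ with $R^{d/d_0}$, and hence $\F^\ell$ with $R^{\ell/d_0}$. We regard an $\ell\times\ell$ matrix as an $\F$-linear operator on this module, and write $\theta_{nv}$ also for multiplication by $\theta_{nv}$. The operators in $\F^{k\times k}\otimes\mb I_d$ are $R$-linear.

In characteristic $p$, all partial derivatives of $\theta_{nv}^p-1$ vanish. So $\partial_{ij}=\partial/\partial\theta_{ij}$ is well defined on $R$, and it acts entrywise on $R^{\ell/d_0}$. The product rule gives
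\begin{equation}\label{eq:weyl}
\theta_{nv}\partial_{ij}-\partial_{ij}\theta_{nv}=
\begin{cases}-\mb I,&(i,j)=(n,v),\\ 0,&\text{otherwise.}\end{cases}
\end{equation}

Fix distinct $\alpha_1,\ldots,\alpha_N\in\F$. Set $u=w=T+1$ and
\begin{align*}
\mb P_{nv}&=(1,\alpha_n,\ldots,\alpha_n^T)\otimes\theta_{nv},\\
\mb Q_{nv}&=(1,\alpha_v,\ldots,\alpha_v^T)^{\top}\otimes\theta_{nv}.
\end{align*}
Read the $T+1$ square blocks of $\mb F_v^*$ and of $\mb G_n^*$ as the coefficients of polynomials $F_v(x)$ and $G_n(x)$ of degree at most $T$. Then \eqref{eq:mask} becomes
\begin{equation}\label{eq:syl}
\theta_{nv}F_v(\alpha_n)-G_n(\alpha_v)\theta_{nv}=\Delta_{nv}.
\end{equation}

\begin{lemma}\label{lem:mask}
These matrices satisfy the masking condition.
\end{lemma}

\begin{proof}
Let $\nu(x)=\prod_{c\in\cT}(x-\alpha_c)$, and let $\lambda_c(x)$, $c\in\cT$, be the Lagrange basis for the points $\alpha_{\cT}$. Set $F_c=G_c=0$ for $c\in\cT$. For honest $v$ and $n$, set
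\begin{align*}
F_v(x)&=\sum_{c\in\cT}\lambda_c(x)\theta_{cv}^{-1}\Delta_{cv}+\nu(x)\nu(\alpha_v)\Omega,\\
G_n(x)&=-\sum_{c\in\cT}\lambda_c(x)\theta_{nc}^{-1}\Delta_{nc}+\nu(x)\nu(\alpha_n)\Omega,
\end{align*}
where the operator $\Omega$ is chosen below. The degrees are at most $T$. Since $\nu(\alpha_c)=0$, equation \eqref{eq:syl} holds on every link with an endpoint in $\cT$, for any $\Omega$.

On a link between honest clients, the left side of \eqref{eq:syl} is
\begin{equation}\label{eq:honest}
\Gamma_{nv}+\nu(\alpha_n)\nu(\alpha_v)\,(\theta_{nv}\Omega-\Omega\theta_{nv}),
\end{equation}
where
\[
\Gamma_{nv}=\theta_{nv}\sum_{c\in\cT}\big(\lambda_c(\alpha_n)\theta_{cv}^{-1}\Delta_{cv}+\lambda_c(\alpha_v)\theta_{nc}^{-1}\Delta_{nc}\big).
\]
Choose
\[
\Omega=\sum_{i,j\notin\cT,\ i\ne j}\frac{\Gamma_{ij}-\Delta_{ij}}{\nu(\alpha_i)\nu(\alpha_j)}\,\partial_{ij}.
\]
The denominators are nonzero scalars. The numerators are $R$-linear, so they commute with $\theta_{nv}$. By \eqref{eq:weyl}, expression \eqref{eq:honest} equals $\Gamma_{nv}-(\Gamma_{nv}-\Delta_{nv})=\Delta_{nv}$.
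\end{proof}

\subsection{Illustrative Example}

Let $T=1$. Client $v$ uploads three padded vectors: $\mb h_v$ and its images under two private random matrices. Client $n$ downloads $Y_n'$ and the two sums $\sum_{v\ne n}\theta_{nv}X_v'$ and $\sum_{v\ne n}\alpha_v\theta_{nv}X_v'$.

Suppose that the server and client $1$ want to learn whether $\mb A_{23}=0$, that is, whether clients $2$ and $3$ have disjoint entity sets. Take $\alpha_n=n-1$. Add $\Delta\in\F^{k\times k}\otimes\mb I_d$ to $\mb A_{23}$, and add $-\frac12\alpha_nx\,\Delta\partial_{23}$ to both key polynomials of every client $n$. The matrices of client $1$ do not change, because $\alpha_1=0$. The mask in $\mb S_{nv}$ changes by
\[
\tfrac12\alpha_n\alpha_v\,\Delta\,(\theta_{nv}\partial_{23}-\partial_{23}\theta_{nv}),
\]
which is $-\Delta$ on the link $(2,3)$ and zero on all others. Thus the server's key does not change either.

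\begin{Remark}
The parties never compute a derivative. Their matrices $\mb F_n,\mb G_n$ are independent and uniform, and the derivatives appear only in the privacy proof.
\end{Remark}

\section{Theoretical Analysis}

\subsection{Performance and Privacy Guarantees}

\begin{theorem}\label{thm:ach}
For all $N,k,M$ and $T<N$, there are linear $T$-private one-round protocols with the following loads $(U,D)$:
\begin{enumerate}
\item $(T+2,\,T+2)$, whenever $p^{N(N-1)}$ divides $d$;
\item $(T+1,\,N)$ and $(N,\,T+1)$, for every $d$;
\item $(M/k,\,M/k)$, for every $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the masking condition implies $T$-privacy. Take two inputs with the same coalition's data, and with averaging matrices $\mb A$ and $\mb A'$. The difference $\Delta=\mb A'-\mb A$ vanishes on links inside $\cT$, so \eqref{eq:mask} has a solution. The shift $(\mb F,\mb G)\mapsto(\mb F+\mb F^*,\mb G+\mb G^*)$ preserves the uniform distribution and fixes the coalition's matrices. By \eqref{eq:token}, the shifted matrices produce with $\mb A'$ the same $\mb S$ that the original ones produce with $\mb A$. Hence $(\mb S,\mb F_{\cT},\mb G_{\cT})$ has the same distribution for both inputs.

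The pads make $X_{[N]}$ uniform and independent of this triple. The rest of $V$ is a fixed function of the triple, $X_{[N]}$ and the coalition's data. Indeed, $\mb z_c'$ and $\mb z_c''$ follow from $X_c$, and $\mb s_c$ follows from \eqref{eq:decode}. This proves $T$-privacy, and Lemma~\ref{lem:mask} now gives 1).

For 2), take $u=T$ and $w=N-1$. Choose $\mb P_{nv}$ so that $\mb P_{nv}\mb F^*_v=F_v(\alpha_n)$ with $\deg F_v<T$. Choose $\mb Q_{nv}$ so that $\mb G_n^*\mb Q_{nv}$ is a separate block $G_{nv}$ for each $v\ne n$. For honest $v$, interpolate $F_v(\alpha_c)=\Delta_{cv}$ for $c\in\cT$. For honest $n$, put $G_{nv}=F_v(\alpha_n)-\Delta_{nv}$. This solves \eqref{eq:mask}. Exchanging the roles of $\mb F$ and $\mb G$ gives the loads $(N,T+1)$.

For 3), apply the protocol of~\cite{sun} after filling in zero embeddings. Each client uploads $M$ vectors under independent uniform pads, and the server returns their $M$ sums. Client $n$ is given $N_e$ and the sum of the pads only for $e\in\cE_n$. The uploads are uniform, and together with the coalition's data they determine its keys.
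\end{proof}

\subsection{Optimality}

Let $r=\min\{\lfloor M/k\rfloor,\ N-\lceil M/k\rceil\}$. Some such parameter is needed in a lower bound, since the averaging matrix is public when $M=k$ or $M=Nk$.

\begin{theorem}\label{thm:conv}
Let $0\le t\le T$ and $m\ge1$ be integers with $t+m\le r$. For every $d$, every $T$-private one-round protocol satisfies
\begin{enumerate}
\item $U\ge t+1$ and $D\ge t+1$;
\item $U+D\ge 2t+3$, if $m\ge2$;
\item $U+D\ge 2t+4-\frac{4}{m+1}$, if the protocol is linear.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. It compares only inputs with the same counts $N_e$, so the bounds hold even if all counts are public.

\begin{corollary}\label{cor}
Suppose that $M/k\le N/2$ is an integer, so that $r=M/k$. For every $d$, the minimum of $U$ and the minimum of $D$ over $T$-private one-round protocols both equal $\min\{T+1,r\}$. Let $L^*$ be the infimum of $(U+D)/2$ over all such protocols and all $d$, and let $L^*_{\rm lin}$ be the infimum over linear ones. If $T\ge r-1$, then $L^*=L^*_{\rm lin}=r$. If $T\le r-2$, then
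\begin{align*}
T+\tfrac32&\le L^*\le T+2,\\
T+2-\tfrac{2}{r-T+1}&\le L^*_{\rm lin}\le T+2 .
\end{align*}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:ach} with Theorem~\ref{thm:conv} for $t=\min\{T,r-1\}$ and $m=r-t$.
\end{proof}

The restriction to one round is essential. For comparison we record a standard application of packed secret sharing~\cite{fy}, similar in spirit to~\cite{topk}. For $T<N/2$ its loads are below $5$, so the second round can save a factor of order $N$.

\begin{proposition}
Let $K=\lfloor(N-T+1)/2\rfloor$ divide $d$, and let $|\F|\ge N+K$. A two-round protocol has total loads $U=D=1+N/K$, and reveals to the server and $T$ clients only those clients' inputs and outputs.
\end{proposition}

\begin{proof}
Let $A$ be the $Nk\times Nk$ averaging matrix. Split the $Nk\times d$ matrix of embeddings into column blocks $H_1,\ldots,H_K$. Fix distinct $\beta_1,\ldots,\beta_K$ outside $\alpha_{[N]}$. The setup draws uniform pads $B_i$, a uniform matrix polynomial $\eta(x)$ of degree at most $2K+T-2$, and a uniform matrix polynomial $A(x)$ of degree at most $K+T-1$ subject to $A(\beta_i)=A$. Client $n$ gets $A(\alpha_n)$, $\eta(\alpha_n)$, and its own rows of $B_i$ and of $AB_i+\eta(\beta_i)$.

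The clients upload their rows of $H_i+B_i$. The server interpolates $y(x)$ of degree less than $K$ with $y(\beta_i)=H_i+B_i$, and sends $y(\alpha_n)$ to client $n$. The client returns $\omega(\alpha_n)$, where $\omega(x)=A(x)y(x)+\eta(x)$ has degree less than $N$. The server sends each client its rows of $\omega(\beta_i)$, from which it gets its rows of $AH_i$. The polynomials $y,\omega$ and the values $A(\alpha_c)$, $c\in\cT$, are independent and uniform. With the coalition's inputs and outputs, they determine the rest of its view.
\end{proof}

\subsection{Complexity Analysis}

We give the costs of the protocol in Section~\ref{sec:ring}.

\noindent\textbf{Offline Storage Cost.} A client stores $O(T\ell^2)$ symbols and the server stores $O(N^2\ell^2)$. The matrices can be kept throughout training. Each aggregation needs only fresh $\mb z_n',\mb z_n'',\mb s_n$, which are $(T+3)\ell$ symbols per client. With fresh pads every new $X_{[N]}$ is uniform and independent of the past, so the privacy proof is unchanged.

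\noindent\textbf{Online Cost.} A client sends and receives $(T+2)kd$ symbols and performs $O(T\ell^2)$ field operations. The server performs $O(N^2\ell(\ell+T))$ operations. In comparison, the sharing step of SecEA alone sends more than $2Md$ symbols per client.

\noindent\textbf{Embedding Dimension.} If $d_0$ does not divide $d$, zero padding gives loads that tend to $T+2$ as $d\to\infty$. Since $d_0$ is exponential in $N^2$, this protocol establishes a fundamental limit and is not practical. Theorem~\ref{thm:conv} and the other protocols in Theorem~\ref{thm:ach} apply to every $d$.

\section{Conclusion}

In one-round embedding aggregation with perfect privacy, each client that may collude with the server adds one copy of the embeddings to the upload and to the download, until it becomes optimal to send all entities. We have not determined whether nonlinear protocols can beat $T+2$ as $r\to\infty$, or whether loads $O(T)$ in both directions are possible with $d$ polynomial in $N$. Our lower bounds do not apply to computationally private protocols.

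\appendix[Proof of Theorem 2]

We measure entropy in units of $\ell\log|\F|$. We first define inputs that the adversary cannot distinguish. Lemmas~\ref{lem:up} and~\ref{lem:down} show that the coalition occupies $t$ units of an honest upload and of an honest download. Lemma~\ref{lem:chain} bounds from below what the honest clients need in addition.

\noindent{\bf The Experiments.} Choose disjoint sets of clients: a coalition $\cT$ of size $t$, one \emph{companion} $c'$ for each $c\in\cT$, a set $\cS$ of $m$ \emph{senders}, and a set $\cR$ of $m$ \emph{receivers}. Choose $t+m$ disjoint blocks of $k$ entities, indexed by $\cT\cup\cR$. Give the other $N-2(t+m)$ clients fixed entity sets that cover all remaining entities. These choices are possible because $t+m\le r$.

For a bijection $\pi:\cR\to\cS$, define experiment $\mathsf E_\pi$ as follows. Clients $c$ and $c'$ hold block $c$, for $c\in\cT$. Clients $n$ and $\pi(n)$ hold block $n$, for $n\in\cR$. Companions and senders have independent uniform embeddings, and all other embeddings are zero. For $c\in\cT$ and $j\in\cS\cup\cR$, obtain experiment $\mathsf E_{c,j}$ from one fixed $\mathsf E_\pi$ by exchanging the entity sets and the embeddings of $j$ and $c'$.

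All these experiments have the same counts $N_e$ and the same coalition inputs. In each of them, the coalition's output $O=(\bar{\mb h}_c)_{c\in\cT}$ is uniform. By $T$-privacy, \emph{the view $V$ has the same distribution in all the experiments}. Entropies of functions of $V$ can therefore be computed in any of them. Put $Z^*=(Z_0,Z_{\cT})$ and $X_{-v}=X_{[N]\setminus\{v\}}$. Note that $O$ is a fixed function of $V=(Z^*,X_{[N]})$.

\begin{lemma}\label{lem:up}
For each $v\in\cS$, we have $H(O\mid X_{-v},Z^*)=t$, and hence $H(X_v\mid X_{-v},Z^*,O)\le U-t$.
\end{lemma}

\begin{proof}
In $\mathsf E_{c,v}$, the output $O_c$ is an invertible function of $\mb h_v$. It is independent of the keys and the other embeddings, which determine $X_{-v}$, $Z^*$ and $O_{\cT\setminus\{c\}}$. Thus $H(O_c\mid O_{\cT\setminus\{c\}},X_{-v},Z^*)=1$ for each $c$, and the chain rule gives the first claim. Since $O$ is a function of $V$,
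\[
H(X_v\mid X_{-v},Z^*,O)=H(X_v\mid X_{-v},Z^*)-t\le U-t.\qedhere
\]
\end{proof}

For $\xi\in(\F^\ell)^{\cT}$, let $Y_n(\xi)$ be the reply to client $n$ when the coalition's uploads are recomputed from the embeddings $\xi$. This is a function of $(V,\xi)$.

\begin{lemma}\label{lem:down}
For each $n\in\cR$ and each value of $V$ of positive probability, the map $\xi\mapsto Y_n(\xi)$ is injective.
\end{lemma}

\begin{proof}
Let $c\in\cT$. The given value of $V$ also occurs in $\mathsf E_{c,n}$, so fix keys and embeddings that produce it there. These keys remain valid when the coalition's embeddings change to $\xi$. From $Y_n(\xi)$ and the fixed $(Z_n,\mb h_n)$, client $n$ then decodes $(\mb h_{n,e}+\xi_{c,e})/N_e$ for every $e$ in block $c$. Hence $Y_n(\xi)$ determines $\xi_c$. This holds for every $c$.
\end{proof}

Draw a fresh uniform $\xi^{(n)}$ independently for each $n\in\cR$, and put $\widetilde Y_n=Y_n(\xi^{(n)})$. Given $V$, the $\widetilde Y_n$ are independent of one another and of the keys and embeddings. By Lemma~\ref{lem:down},
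\begin{equation}\label{eq:noise}
H(\widetilde Y_n\mid V)=t .
\end{equation}

In $\mathsf E_\pi$, let $W$ consist of all keys and the embeddings of all clients outside $\cS$. Correctness gives two facts.
\begin{itemize}
\item[(i)] $W$ and $\widetilde Y_n$ determine $\mb h_{\pi(n)}$, and hence $X_{\pi(n)}$. This is because the output of $n$ does not depend on the coalition's embeddings.
\item[(ii)] Given $W$, the uploads $X_v$, $v\in\cS$, are independent and have entropy $1$ each. Indeed, $X_v$ is then a function of $\mb h_v$, and it is injective because $\pi^{-1}(v)$ decodes $\mb h_v$.
\end{itemize}
Call a function $C$ of $V$ \emph{admissible} if $(C,X_{\cS})$ determines $V$, and $C$ is a function of $W$ in every $\mathsf E_\pi$. For $\cB\subseteq\cS$, write $\bar\cB=\cS\setminus\cB$. Let $f(a,b)$ be the average of
\[
I(X_{\cB};\widetilde Y_{\cA}\mid X_{\bar\cB},C)
\]
over all $\cA\subseteq\cR$ of size $a$ and $\cB\subseteq\cS$ of size $b$. These mutual informations do not depend on $\pi$.

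\begin{lemma}\label{lem:chain}
For admissible $C$, we have $f(a,b)\le a(D-t)$ and
\begin{equation}\label{eq:chain}
\sum_{b=1}^m f(m+1-b,\,b)\ge\frac{m(m+1)}2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $H(\widetilde Y_{\cA})\le aD$ and $H(\widetilde Y_{\cA}\mid V)=at$.

For the second, let
\[
\Psi_\pi(\cA,\cB)=H(X_{\cB}\mid\widetilde Y_{\cA},X_{\bar\cB},W),
\]
computed in $\mathsf E_\pi$. For $a+b\le m$, let $\psi(a,b)$ be its average over the triples $(\pi,\cA,\cB)$ with $|\cA|=a$, $|\cB|=b$ and $\pi(\cA)\cap\cB=\varnothing$. Then $\psi(a,0)=0$, and $\psi(0,b)=b$ by (ii).

Take such a triple and $v\in\cB$. The receiver $n=\pi^{-1}(v)$ is not in $\cA$. In $\mathsf E_\pi$,
\begin{align*}
&I(X_{\cB};\widetilde Y_n\mid\widetilde Y_{\cA},X_{\bar\cB},C)\\
&\quad\overset{(a)}{=}H(\widetilde Y_n\mid\widetilde Y_{\cA},X_{\bar\cB},C)-t\\
&\quad\overset{(b)}{\ge}H(\widetilde Y_n\mid\widetilde Y_{\cA},X_{\bar\cB},W)-t\\
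&\quad\overset{(c)}{=}I(X_{\cB};\widetilde Y_n\mid\widetilde Y_{\cA},X_{\bar\cB},W)\\
&\quad\overset{(d)}{=}\Psi_\pi(\cA,\cB)-\Psi_\pi(\cA\cup\{n\},\cB\setminus\{v\}).
\end{align*}
Steps $(a)$ and $(c)$ use \eqref{eq:noise} and the conditional independence stated before it, since $X_{\cS}$ together with either $C$ or $W$ determines $V$. Step $(b)$ holds because $C$ is a function of $W$. Step $(d)$ holds because $(W,\widetilde Y_n)$ determines $X_v$, by (i).

Now choose the triple and $v$ uniformly. By symmetry under relabeling of $\cR$ and $\cS$, the tuple $(\cA,n,\cB)$ is uniform subject to its sizes and $n\notin\cA$. Likewise, $(\pi,\cA\cup\{n\},\cB\setminus\{v\})$ is uniform among the triples defining $\psi(a+1,b-1)$. Averaging gives
\[
f(a+1,b)-f(a,b)\ge\psi(a,b)-\psi(a+1,b-1).
\]
Sum this over $a\ge0$ and $b\ge1$ with $a+b\le m$. For fixed $b$, the left side telescopes to $f(m+1-b,b)$. For fixed $a+b=j$, the right side telescopes to $\psi(0,j)-\psi(j,0)=j$. This proves \eqref{eq:chain}.
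\end{proof}

\noindent{\bf Arbitrary Protocols.} The variable $C_0=(Z^*,X_{[N]\setminus\cS},O)$ is admissible, because in $\mathsf E_\pi$ the output $O$ depends only on the companions' embeddings. With $C=C_0$, Lemma~\ref{lem:up} gives $f(a,1)\le U-t$. Running the argument with $m=1$, we get
\[
1\le f(1,1)\le\min\{U-t,\,D-t\},
\]
which is part 1). Running it with $m=2$, we get
\[
3\le f(2,1)+f(1,2)\le(U-t)+(D-t),
\]
which is part 2).

\noindent{\bf Linear Protocols.} Here $O=\Lambda_0+\sum_{v\in[N]}\Lambda_vX_v$, where the vector $\Lambda_0$ and the matrices $\Lambda_v$ are functions of $Z^*$. Put $J_v=\Lambda_vX_v$ for $v\in\cS$. In $\mathsf E_\pi$ with $W$ fixed, changing $\mb h_v$ alone changes neither $O$ nor $X_{-v}$, so it does not change $J_v$. Thus $J_v$ is a function of $W$, and $C=(C_0,J_{\cS})$ is admissible. By Lemma~\ref{lem:up},
\[
H(J_v\mid Z^*)\ge H(J_v\mid X_{-v},Z^*)=H(O\mid X_{-v},Z^*)=t .
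\]
Since $J_v$ is a function of $(X_v,Z^*)$, it follows that $H(X_v\mid C)\le H(X_v\mid Z^*)-H(J_v\mid Z^*)\le U-t$. Hence $f(a,b)\le b(U-t)$ for all $a$ and $b$.

Write $U'=U-t$ and $D'=D-t$, which are positive by part 1). The function $g(x)=\min\{xU',(m+1-x)D'\}$ is concave and vanishes at $0$ and $m+1$. Its sum over $[m]$ is therefore at most its integral over $[0,m+1]$. By Lemma~\ref{lem:chain},
\begin{align*}
\frac{m(m+1)}2\le\sum_{b=1}^m g(b)&\le\frac{(m+1)^2}{2}\cdot\frac{U'D'}{U'+D'}\\
&\le\frac{(m+1)^2}{8}\,(U'+D').
\end{align*}
So $U'+D'\ge 4m/(m+1)$, which is part 3). \hfill$\square$

\end{document}
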